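# Minimax properties of weighted density estimators under arbitrary sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Densities are usually estimated from survey data by attaching a weight to the kernel of each sampled unit. We determine how much this can lose, relative to all estimators, under an arbitrary known noninformative design. For estimating the census kernel estimate over all finite populations, weights from a semidefinite program come within a factor $\pi$ of the minimax mean integrated squared error. When every stratum and cluster has its own periodic density of known Hölder smoothness $s$, we find the minimax risk of every design, up to constants that do not depend on the design. It is attained with one set of weights for each resolution level. When only the overall density is smooth, weighting can fail. The minimax risk among linear estimators is then at most a constant times the unrestricted minimax risk raised to the power $2s/(2s+1)$, and for $s\ge 1/2$ this exponent cannot be improved. For an equal-probability design on an $m\times m$ array and $s=2$, the best linear rate is $m^{-4/5}$. The minimax rate is $m^{-8/9}$, and it is attained by weights that depend on the responses.

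*MSC:* primary 62D05; secondary 62G07; 62C20

*Keywords:* Sampling weights; Nonparametric density estimation; Minimax risk; Crossed designs; Superpopulation models

## 1. Introduction

The standard density estimator for a survey sample $S$ has the form

$$\hat f_w(x;b)=\sum_{u\in S}w_u\,b^{-1}K[(x-y_u)/b], \tag{1}$$

where $K$ is a kernel, $b$ is a bandwidth and the $w_u$ are normalized sampling weights (Buskirk, 1998; Bellhouse and Stafford, 1999). Buskirk and Lohr (2005) gave conditions for its consistency and asymptotic normality. Their conditions bound the cluster sizes, keep inclusion probabilities away from zero and restrict joint inclusion probabilities. They also introduced a superpopulation model with stratum-specific densities and dependence within clusters, and remarked that other weights would be preferable under that model.

Such results do not say whether weighting is the right way to use the design. One would like to know, for a given design, how accurately a density can be estimated by any method, and whether some choice of weights achieves that accuracy. We study these questions with no restriction on the design. The design is assumed known, and the sample is drawn independently of any superpopulation variables. The answer depends on what is assumed about the population, and we consider three settings.

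In the first, the finite population is arbitrary and the target is the kernel estimate that a census would produce. An estimator of the form (1) is then minimax within a factor $\pi$, for every design (Theorem 1).

In the second, each stratum and each primary sampling unit (psu) has its own smooth density. We give a formula for the minimax mean integrated squared error (MISE) of every design, up to constants, together with a linear estimator that attains it (Theorem 2).

In the third, only the overall density is smooth, and units may differ from each other arbitrarily. Here linear estimators can converge at a slower polynomial rate than nonlinear ones, even when the inclusion probabilities are equal and do not tend to zero. We find the worst possible exponent of this loss for smoothness $s\ge1/2$ (Theorems 3 and 4). The loss occurs in crossed designs, where different small domains call for incompatible weights. We reduce it by letting each kernel window choose its weights from the data.

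Minimax theory for finite populations has mainly concerned means and totals; see Bickel and Lehmann (1981) and Gabler (1990). Aronow and Lopatto (2026) treated design-unbiased estimators with bounded outcomes, and Kandiros et al. (2026) optimized the design and estimator jointly for network experiments. The closest work is that of Chen et al. (2020). For a bounded mean and an arbitrary known design, they used a semidefinite program to obtain weights within a factor $\pi/2$ of the best *weights*. We use a program of the same kind, with an added noise term, and show that it also bounds the risk of nonlinear estimators from below.

Near-optimality of linear estimators in Gaussian models was established by Donoho et al. (1990) and Juditsky and Nemirovski (2018), among others. Our first two results are in that tradition. Linear density estimators are known to be suboptimal over spatially inhomogeneous classes (Donoho et al., 1996), but with independent and identically distributed observations they attain the minimax rate over Hölder classes. The failure in our third setting is therefore caused by the design.

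Section 2 defines the estimators and the quantity that measures the difficulty of a design. Section 3 treats arbitrary designs in the three settings, and Section 4 studies crossed designs. Section 5 discusses limitations. Proofs are in the appendix.

## 2. Linear estimators and the risk of a design

Let $U$ be a population of $N$ units. A design is any probability distribution for the sample $S\subset U$, and $E_D$ denotes expectation under it. An estimator may use the design, the labels in $S$ and the observed responses. Following the usage of Godambe (1955), we call an estimator *linear* if

$$\hat f(x)=H_0(x;S)+\sum_{u\in S}H_u(x,y_u;S) \tag{2}$$

for some functions $H_u$. This class contains (1) with arbitrary weights, kernels and bandwidths. They may vary with the unit, the point $x$ and the whole sample, but may not be selected using the other responses.

Suppose $U$ is divided into $L$ groups with nonnegative weights $W=(W_1,\dots,W_L)^T$ that sum to one. Let $\nu=\nu(S)\in[0,\infty]^L$ describe the precision with which the sample measures each group. Let $\mathcal V$ be the set of $L\times L$ correlation matrices, and put

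$$G(w,V,\nu)=(w-W)^TV(w-W)+\sum_{h=1}^L w_h^2/\nu_h .$$

We require $w_h=0$ when $\nu_h=0$, and the corresponding term in the sum is then zero. Define

$$\Phi(\nu)=\min_{w(\cdot)}\ \max_{V\in\mathcal V}\ E_D\,G\{w(S),V,\nu(S)\}. \tag{3}$$

The first term of $G$ measures the imbalance of the weighted sample, and the second measures noise. Taking $w=0$ shows that $\Phi\le1$. Write $\phi(V,\nu)=\min_wG(w,V,\nu)$.

**Lemma 1.**

(i) *The minimum in (3) is attained, and $\Phi(\nu)=\max_{V\in\mathcal V}E_D\,\phi\{V,\nu(S)\}$.*

(ii) *If $w$ attains the minimum and $x_1,\dots,x_L$ lie in the unit ball of a Hilbert space, then*
$$E_D\Big\|\sum_h(w_h-W_h)x_h\Big\|^2+E_D\sum_hw_h^2/\nu_h\le\Phi(\nu).$$

(iii) *If $\nu$ is finite and $V=\Gamma\Gamma^T$, then*
$$\phi(V,\nu)=\max_{z\ne0}\frac{(W^T\Gamma z)^2}{|z|^2+\sum_h\nu_h(\Gamma z)_h^2}.$$

In the superpopulation settings, densities are defined on the circle $[0,1)$. We use continuous functions $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, with the following properties.

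- (K1) Together with the constant 1, they form an orthonormal basis of $L^2[0,1)$.
- (K2) For a constant $A$, $\sum_k|\psi_{jk}(x)|\le A2^{j/2}$ and $\int|\psi_{jk}|\le A2^{-j/2}$.
- (K3) For some power of two $B$ and all $2^j\ge B$, $\psi_{jk}$ vanishes outside the arc $[k2^{-j},(k+B)2^{-j}]$.

Periodized Daubechies wavelets satisfy these conditions. Fix $s>0$ and $M>0$, put $a_j=2^{-j(s+1/2)}$, and let

$$\mathcal H=\{f:\ f\text{ is a density and }|\langle f,\psi_{jk}\rangle|\le Ma_j\text{ for all }j,k\}.$$

For sufficiently regular wavelets, this is the set of densities in a Hölder–Zygmund ball of order $s$ (Giné and Nickl, 2016, Chapter 4). By (K2), members of $\mathcal H$ are bounded by a common constant $F$, and dropping the levels $j\ge J$ changes them uniformly by $O(2^{-Js})$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $s$, $M$ and the basis. For the crossed designs of Section 4, the constants may also depend on the dimension of the array.

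## 3. Minimax properties under an arbitrary design

### 3.1. Design-based inference

Let each unit be its own group, with $W_u=1/N$. Set $\nu_u=\infty$ for $u\in S$ and $\nu_u=0$ otherwise. Write $\Phi^\circ$ for the value of (3), and $w$ for minimizing weights. Let $\hat f_U(\cdot;b)$ be (1) computed from all of $U$ with weights $1/N$. Infima below are over all estimators, and $\|\cdot\|$ is the $L^2$ norm.

**Theorem 1.** *For every design,*

$$\frac2\pi\Phi^\circ\le\inf_T\sup_{y\in[-1,1]^N}E_D(T-\bar y)^2\le\sup_{y\in[-1,1]^N}E_D\Big(\sum_{u\in S}w_uy_u-\bar y\Big)^2\le\Phi^\circ. \tag{4}$$

*If $K$ is square integrable with compact support, then for every $b>0$,*

$$\frac{\|K\|^2\Phi^\circ}{\pi b}\le\inf_{\hat f}\sup_{y\in\mathbb R^N}E_D\|\hat f-\hat f_U\|^2\le\sup_{y\in\mathbb R^N}E_D\|\hat f_w-\hat f_U\|^2\le\frac{\|K\|^2\Phi^\circ}{b}. \tag{5}$$

Thus a single set of weights serves for means and for all kernels and bandwidths. The weights need not be positive or sum to one. By (4), the factor $\pi/2$ of Chen et al. (2020) remains valid for the population mean when nonlinear competitors are admitted.

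### 3.2. Smooth densities within strata and psu's

Now let the groups be strata, each divided into psu's. Let $q_{hi}=q_{hi}(S)\ge0$ be the number of sampled units in psu $i$ of stratum $h$. Fix $0\le\tau\le1$, and assume the following.

- (M1) The psu's have independent random densities $f_{hi}\in\mathcal H$. Within stratum $h$ these are identically distributed with mean $f_h$. Given the densities, the responses are independent, and those in psu $(h,i)$ have density $f_{hi}$.
- (M2) The target is $f=\sum_hW_hf_h$.
- (M3) $\operatorname{Var}\langle f_{hi},\psi_{jk}\rangle\le\tau^2M^2a_j^2$ for all $h,i,j,k$.
- (M4) The sample is independent of the densities and the responses.

This is a conditionally independent version of the model of Buskirk and Lohr (2005). When $\tau=1$, condition (M3) is automatic. When $\tau=0$, the psu's within a stratum share one density. The strata of the model need not be those of the design. They may be single units, and some may go unsampled.

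The precisions at resolution level $j$ are

$$\nu_{hij}=\frac{q_{hi}a_j^2}{1+\tau^2q_{hi}a_j^2},\qquad \nu_{hj}=\sum_i\nu_{hij}.$$

Let $\Phi_j$ and $(w_{hj})_h$ be the value and a minimizer of (3) for $\nu=(\nu_{hj})_h$. Let $\bar\psi_{jk,hi}$ be the sample mean of $\psi_{jk}(Y_u)$ in psu $(h,i)$. Choose $J\ge1$ with $2^{-2Js}\le\Phi_0$, and define

$$\tilde f=1+\sum_{j<J}\sum_k\tilde\theta_{jk}\psi_{jk},\qquad \tilde\theta_{jk}=\sum_{h,i:\,q_{hi}>0}w_{hj}\frac{\nu_{hij}}{\nu_{hj}}\,\bar\psi_{jk,hi}. \tag{6}$$

This estimator is linear. Its weights depend on the design, $s$ and $\tau$.

**Theorem 2.** *For every design, with suprema over all models satisfying (M1)–(M4),*

$$\inf_{\hat f}\sup E\|\hat f-f\|^2\ \asymp\ \sup E\|\tilde f-f\|^2\ \asymp\ \sum_{j\ge0}2^{-2js}\Phi_j. \tag{7}$$

*The constants do not depend on the design, the population size, the stratum weights or $\tau$.*

The result is nonasymptotic and places no condition on psu sizes or on inclusion probabilities of any order. The next example evaluates (7) for a large family of designs.

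**Example 1.** Let each unit be its own stratum, with $W_u=1/N$, $\tau=0$ and inclusion probabilities $\pi_u>0$. Define

$$\Psi_j=\min_{x\in[0,1]^N}\Big\{\Big(\frac1N\sum_u(1-x_u)\Big)^2+\frac1{N^2a_j^2}\sum_u\frac{x_u^2}{\pi_u}\Big\}.$$

Then $\Phi_j\ge\Psi_j$ for every design. To see this, take minimizing weights in (3) and put $x_u=NE_Dw_u$. Apply Lemma 1(ii) to the signs of $1-x_u$, and use Jensen's inequality together with $E_Dw_u^2\ge(E_Dw_u)^2/\pi_u$. Truncating $x_u$ to $[0,1]$ only lowers the resulting bound.

If $\pi_{uv}\le\pi_u\pi_v$ for $u\ne v$, then also $\Phi_j\le3\Psi_j$. For this, take $w_u=x_u1\{u\in S\}/(N\pi_u)$. The covariance matrix of these weights has nonpositive off-diagonal entries and a nonnegative total, so its absolute entries sum to at most twice its trace. Substitution in (3), with $a_j\le1$, gives the bound.

The minimizer in $\Psi_j$ has the form $x_u=\min(1,\lambda_j\pi_u)$. For these designs, therefore, Horvitz–Thompson weights trimmed separately at each resolution are minimax up to a constant. If $\pi_u=n/N$, then $\Psi_j=1/(1+na_j^2)$, and (7) is the familiar rate $n^{-2s/(2s+1)}$.

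### 3.3. Smoothness of the overall density only

A smooth population density can be a mixture of highly concentrated ones. This happens, for example, when the response is nearly determined by location. We now assume only the following.

- (M5) The $Y_u$ are independent of each other and of $S$. They have arbitrary densities $f_u$ on $[0,1)$, and $f=N^{-1}\sum_uf_u\in\mathcal H$.

Let $R$ be the minimax MISE under (M5), and let $R_{\rm lin}$ be the minimax MISE among linear estimators. Let $v$ be the value of (3) with single units as groups, $W_u=1/N$ and $\nu_u=1\{u\in S\}$.

**Theorem 3.** *For every design,*

$$v\lesssim R\le R_{\rm lin}\lesssim v^{2s/(2s+1)}.$$

*In particular,*

$$R_{\rm lin}\lesssim R^{2s/(2s+1)}. \tag{8}$$

Along any sequence of designs, then, some linear estimator is uniformly consistent whenever any estimator is. In view of Theorems 1 and 2, one might expect $R_{\rm lin}\lesssim R$ as well. The next section shows that this is false, and that the exponent in (8) is best possible for $s\ge1/2$.

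## 4. Crossed designs

### 4.1. Incompatible weights

Let $U=\{1,\dots,m\}^d$. *Slice* $(l,t)$ consists of the units with $u_l=t$. Mark each slice independently with probability $1/3$, and let $\alpha_{lt}$ indicate the marks. The design $\mathcal C(d,c)$ samples the units that lie in exactly $c$ marked slices:

$$S=\Big\{u:\ \sum_{l=1}^d\alpha_{l,u_l}=c\Big\}.$$

All units have the same inclusion probability, which does not depend on $m$. These designs are relatives of cross-classified sampling (Ohlsson, 1996; Juillard et al., 2017), which corresponds to $c=d$.

We allow estimators to use the marks. This loses no generality, since averaging over the conditional law of the marks given $S$ preserves linearity and does not increase risk.

Suppose $d=2r$ and $c=r$. Give the sampled units any weights $\kappa_u$, possibly depending on the marks, and let $\Lambda_{lt}$ be the total weight in slice $(l,t)$. Exactly half of the slices through a sampled unit are marked, so

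$$\sum_{l,t}(2\alpha_{lt}-1)\Lambda_{lt}=0 .$$

On the other hand, $m^{-1}\sum_{l,t}(2\alpha_{lt}-1)$ has mean $-d/3$. The Cauchy–Schwarz and Jensen inequalities give

$$E_D\sum_{l,t}\Big(\Lambda_{lt}-\frac1m\Big)^2\ge\frac{d}{9m}. \tag{9}$$

Thus no weights can be nearly calibrated to the slice sizes in all directions at once.

**Example 2.** In $\mathcal C(2,1)$, think of rows as establishments and columns as days. Marked establishments are observed on unmarked days, and unmarked establishments on marked days. Every unit has inclusion probability $4/9$.

Weights proportional to $3/2$ in marked rows and $3$ in unmarked rows remove the main effect of the row marks. To remove the main effect of the column marks, these two values must be interchanged. A domain concentrated in a few rows therefore needs the first system, and one concentrated in a few columns needs the second.

Consider estimating the proportion of units in an unknown domain, known to be at most $b$, where $1/m\le b\le1$. Form a domain by choosing a direction at random, choosing $\lfloor bm\rfloor$ of its slices at random, and retaining each with probability $1/2$. By (9), every linear estimator has average mean squared error at least $b/(72m)$. Lemma 2 below gives a nonlinear estimator whose mean squared error is $O(b^{3/2}/m)$ for all domains of proportion at most $b$.

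### 4.2. Response-dependent weights

We construct estimators $T_{r,b}$ of the mean $\bar g$ of an array $g\in[-1,1]^U$ under $\mathcal C(d,c)$, for $r\le c\le d-r$ and $0<b\le1$. The idea is to leave each unit uncorrected only in directions where its slice contains little of the domain. The construction is recursive in $r$. Let $T_{0,b}$ be the Horvitz–Thompson estimator.

For $r\ge1$ we have $1\le c\le d-1$, so the zero-one vectors with coordinate sum $c$ affinely span the hyperplane with that sum. For each $l$, write the point of this hyperplane whose coordinates other than $l$ equal $1/3$ as an affine combination of these vectors. Divide each coefficient by the probability of the corresponding pattern of marks.

This defines a function $\omega^{(l)}$ on $\{0,1\}^d$ that vanishes unless the coordinate sum is $c$. Evaluated at $\alpha_u=(\alpha_{1,u_1},\dots,\alpha_{d,u_d})$, it has mean one and is uncorrelated with every coordinate except the $l$th.

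Given $\alpha_{lt}$, the sample within slice $(l,t)$ has design $\mathcal C(d-1,c-\alpha_{lt})$. Put $\beta=b^{r/(r+1)}$. Apply $T_{r-1,\beta}$ to $|g|$ within that slice, and call the result $\hat\rho_{lt}$. Define

$$\hat x_l(u)=\max(\beta,\hat\rho_{l,u_l}),\qquad \hat\Theta_l(u)=\frac{\hat x_l(u)^{-1}}{\sum_{l'}\hat x_{l'}(u)^{-1}},$$

$$T_{r,b}=\frac1N\sum_{u\in S}g_u\sum_{l=1}^d\hat\Theta_l(u)\,\omega^{(l)}(\alpha_u). \tag{10}$$

**Lemma 2.** *Let $d\ge1$, $0\le r\le c\le d-r$ and $0<b\le1$. Put*

$$\varepsilon_r(b)=b^{-1/(2r+2)}m^{-1/2}+b^{-1/2}m^{-1}.$$

*Under $\mathcal C(d,c)$, for every $g\in[-1,1]^U$ with $\mu=N^{-1}\sum_u|g_u|$,*

$$\{E_D(T_{r,b}-\bar g)^2\}^{1/2}\lesssim\varepsilon_r(b)\max(b,\mu).$$

Choosing weights from the data introduces an error of its own. The recursion controls that error by estimating the slice means with the same device, one dimension lower. Applying (10) to each wavelet coefficient gives the upper bound in (12) below.

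**Theorem 4.** *Assume (M5), and fix $r\ge1$. Under $\mathcal C(2r,r)$, for all sufficiently large $m$,*

$$R_{\rm lin}\asymp m^{-2s/(2s+1)} \tag{11}$$

*and*

$$m^{-2s/\{2s+1/(2r)\}}\ \lesssim\ R\ \lesssim\ m^{-2s/\{2s+1/(r+1)\}}+m^{-4s/(2s+1)}. \tag{12}$$

*The same bounds hold when MISE is replaced by $\sup_xE\{\hat f(x)-f(x)\}^2$. In particular:*

(i) *For the design of Example 2 and every $s>0$, $R\asymp m^{-4s/(4s+1)}$.*

(ii) *If $s\ge1/2$, then (8) does not hold uniformly over designs with any larger exponent.*

For $s=2$, the design of Example 2 has linear rate $m^{-4/5}$ and minimax rate $m^{-8/9}$. For $s\ge1/2$, the minimax rate approaches $m^{-1}$ as $r$ increases, while the linear rate stays the same.

The pointwise statement contrasts with Gaussian theory. There, affine estimators of a linear functional over a convex class are minimax within a constant (Donoho, 1994). The parameter set in (M5) is convex and $f(x)$ is a linear functional, yet linear estimators have the wrong rate.

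## 5. Discussion

Under every known design, weighting loses only a constant factor if the population is unrestricted, or if smoothness holds within each stratum and psu. If smoothness holds only for the population as a whole, the analyst knows that a narrow window contains few units but not which units they are. Theorem 4 shows that this information can improve the rate, and that no linear estimator can exploit it fully.

The optimal weights use the whole design, which a secondary analyst may not have, although in Example 1 first-order inclusion probabilities suffice. We have not considered adaptation to unknown $s$ or $\tau$, informative selection, or sharp constants. The lower bound in (11) concerns the class (2), which excludes data-driven bandwidths and thresholding.

Under (M5) we do not have a formula for $R$ that is valid for every design. The bounds in (12) do not match when $r\ge2$, and the best exponent in (8) remains open for $s<1/2$.

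## Appendix. Proofs

**Proof of Lemma 1.** Ignore samples of probability zero. The admissible functions $w(\cdot)$ then form a finite-dimensional linear space. The criterion in (3) is continuous, convex in $w$ and affine in $V$, and $\mathcal V$ is compact and convex. Under these conditions the minimax theorem of Sion (1958) allows the infimum and maximum to be exchanged. For fixed $V$, the infimum can be taken separately for each sample. The choice $V=I$ shows that the maximum tends to infinity with $w$, so the minimum is attained. This proves (i).

The Gram matrix of the $x_h$ becomes a correlation matrix after adding a nonnegative diagonal matrix. This addition cannot decrease the quadratic form, which proves (ii).

For (iii), let $\Omega=\operatorname{diag}(\nu)$ and write $w=\Omega^{1/2}e$. Then

$$\phi(V,\nu)=\min_e\{|\Gamma^TW-\Gamma^T\Omega^{1/2}e|^2+|e|^2\}=W^T\Gamma(I+\Gamma^T\Omega\Gamma)^{-1}\Gamma^TW,$$

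which equals the stated maximum. □

**Proof of Theorem 1.** The upper bounds follow from Lemma 1(ii). For (5), use the functions $b^{-1}K[(\cdot-y_u)/b]$, which have squared norm $\|K\|^2/b$.

For the lower bounds we take signs of Gaussian variables, as in Rietz (1974) and Nesterov (1998), and use them as a prior. Let $V$ attain the maximum in Lemma 1(i), let $g\sim N(0,V)$, and put $y_u=\operatorname{sign}(g_u)$. Fix $S$, and let

$$\Delta=\bar g-E(\bar g\mid g_u,\ u\in S).$$

This residual is independent of the sampled coordinates, and its variance is $\phi=\phi\{V,\nu(S)\}$. Hence $E(T\Delta)=0$ for every estimator $T$. Gaussian regression gives $E(y_u\Delta)=(2/\pi)^{1/2}\operatorname{Cov}(g_u,\Delta)$, so

$$E\{(\bar y-T)\Delta\}=(2/\pi)^{1/2}\phi .$$

By the Cauchy–Schwarz inequality, $E(\bar y-T)^2\ge2\phi/\pi$. Averaging over $S$ proves (4).

For (5), replace the responses $\pm1$ by two points whose scaled kernels $K_+$ and $K_-$ have disjoint supports. Then

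$$\hat f_U=\tfrac12(K_++K_-)+\tfrac12\bar y(K_+-K_-),\qquad \|\tfrac12(K_+-K_-)\|^2=\frac{\|K\|^2}{2b}.$$

Projecting any estimator onto this line yields an estimator of $\bar y$, to which the preceding bound applies. □

**Proof of Theorem 2.** Write $\theta_{h,jk}$ and $\theta_{jk}$ for the coefficients of $f_h$ and $f$.

*Upper bound.* Put $C_1=\max(M^2,F)$. Given $S$, the psu means $\bar\psi_{jk,hi}$ are independent with means $\theta_{h,jk}$. Their variances are at most

$$\tau^2M^2a_j^2+F/q_{hi}\le C_1a_j^2/\nu_{hij}.$$

Since $|\theta_{h,jk}|\le Ma_j$, Lemma 1(ii) gives

$$E(\tilde\theta_{jk}-\theta_{jk})^2\le E_D\Big\{\sum_h(w_{hj}-W_h)\theta_{h,jk}\Big\}^2+C_1a_j^2E_D\sum_h\frac{w_{hj}^2}{\nu_{hj}}\le C_1a_j^2\Phi_j .$$

Sum over $k$ and $j<J$, using $2^ja_j^2=2^{-2js}$. The omitted levels contribute $O(2^{-2Js})=O(\Phi_0)$. A suitable $J$ exists because $\Phi_0>0$, by Lemma 1(iii) with $V=I$.

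*Lower bound.* Let $V_j=\Gamma_j\Gamma_j^T$ attain the maximum for $\Phi_j$. Choose $0<\kappa\le\min(M,1/2)$ with $\kappa A\sum_j2^{-js}\le1/2$. For an arbitrary $J'$, set

$$f_{hi}=1+\kappa\sum_{j\le J'}\sum_ka_j\sin\{(\Gamma_j\zeta_{jk})_h+\tau\eta_{hi,jk}\}\,\psi_{jk}.$$

Here the vectors $\zeta_{jk}$ and the scalars $\eta_{hi,jk}$ are independent and standard normal.

By (K2), $f_{hi}\ge1/2$, and hence $f_{hi}\in\mathcal H$. Given the $\zeta_{jk}$, conditions (M1) and (M3) hold, the latter because the sine is 1-Lipschitz. The $\zeta_{jk}$ thus define a prior on admissible models, with

$$\theta_{jk}=\kappa a_j\exp(-\tau^2/2)\sum_hW_h\sin(\Gamma_j\zeta_{jk})_h .$$

Fix $S$ and $(j,k)$. Let $Z$ collect all the normal variables, and let $p$ be the density of the sampled responses given $Z$. For a constant vector $e$ and an estimator $T$ of finite risk, integration by parts in $Z$ gives

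$$E\{(\theta_{jk}-T)(e^TZ-\partial_e\log p)\}=E\,\partial_e\theta_{jk}.$$

The score has conditional mean zero given $Z$. The Cauchy–Schwarz inequality therefore yields the van Trees inequality (see Gill and Levit, 1995):

$$E(T-\theta_{jk})^2\ge\frac{(E\,\partial_e\theta_{jk})^2}{|e|^2+E(\partial_e\log p)^2}. \tag{13}$$

For $z\ne0$, put $\xi=\Gamma_jz$. Let $e$ have component $z$ at $\zeta_{jk}$, components $-\tau\nu_{hij}\xi_h$ at the $\eta_{hi,jk}$, and zeros elsewhere. Each $(\Gamma_j\zeta_{jk})_h$ is standard normal, so

$$E\,\partial_e\theta_{jk}=\kappa a_j\exp\{-(1+\tau^2)/2\}\,W^T\xi .$$

We have $\int\psi_{jk}^2/f_{hi}\le2$ and $2\kappa^2\le1$. Hence the denominator in (13) is at most

$$|z|^2+\sum_{h,i}\xi_h^2\{\tau^2\nu_{hij}^2+q_{hi}a_j^2(1-\tau^2\nu_{hij})^2\}=|z|^2+\sum_h\nu_{hj}\xi_h^2 .$$

Maximize over $z$ using Lemma 1(iii), and then average over $S$. The Bayes risk for $\theta_{jk}$ is at least $\exp(-2)\kappa^2a_j^2\Phi_j$. Sum over the coefficients and let $J'\to\infty$. □

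**Proof of Theorem 3.** The model of Theorem 2 with single units as strata and $\tau=0$ is contained in (M5). For that model $\Phi_0=v$, so $R\gtrsim v$.

Taking $V=I$ in (3) shows that $v\ge1/(2N)$. Let $w$ attain $v$. Estimate $\theta_{jk}$ by $\sum_{u\in S}w_u\psi_{jk}(Y_u)$ for $j<J$, and by zero otherwise.

By (K2), the vector $(\psi_{jk}(Y_u))_{j<J,k}$ has squared norm at most $A^22^J$. By Lemma 1(ii), the mean squared distance from the census coefficients is at most $A^22^Jv$. The census coefficients are unbiased, with total variance at most $A^22^J/N$. The MISE is therefore $O(2^Jv+2^{-2Js})$. Choose $2^J\asymp v^{-1/(2s+1)}$. □

**Proof of Lemma 2.** Let $\tilde\alpha_{lt}$ be the standardized marks. Any function $\omega_u$ of $\alpha_u$ has an expansion

$$\omega_u=\sum_{I\subset\{1,\dots,d\}}\hat\omega_{u,I}\prod_{l\in I}\tilde\alpha_{l,u_l}.$$

Distinct products of standardized marks are orthonormal. If $E_D\omega_u=1$ for all $u$, it follows that

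$$E_D\Big(\frac1N\sum_ug_u\omega_u-\bar g\Big)^2=\sum_{I\ne\emptyset}\ \sum_{t\in\{1,\dots,m\}^I}\Big(\frac1N\sum_{u:\,u_I=t}g_u\hat\omega_{u,I}\Big)^2. \tag{14}$$

By the Cauchy–Schwarz inequality, the contribution of a set $I$ is at most

$$m^{-|I|}N^{-1}\sum_ug_u^2\hat\omega_{u,I}^2. \tag{15}$$

In particular, the Horvitz–Thompson estimator has variance $O(\mu/m)$. This proves the case $r=0$, because $\mu\le\max(b,\mu)^2/b$.

Let $r\ge1$, and assume the lemma for $r-1$. Let $\rho_{lt}$ be the mean of $|g|$ over slice $(l,t)$. Define $x_l$, $\Theta_l$ and $T^*$ as in (10), with $\rho$ in place of $\hat\rho$. We bound $T^*-\bar g$ and $T_{r,b}-T^*$ separately.

Formula (14) applies to $T^*$ with $\omega_u=\sum_l\Theta_l(u)\omega^{(l)}(\alpha_u)$. The coefficients $\hat\omega_{u,I}$ are bounded in terms of $d$, and $|\hat\omega_{u,\{l\}}|\lesssim\Theta_l(u)$ by the construction of the $\omega^{(l)}$. By (15), the sets with $|I|\ge2$ contribute $O(\mu/m^2)$. The singletons contribute at most a constant times

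$$\sum_{l,t}\frac{\rho_{lt}}m\cdot\frac1N\sum_{u:\,u_l=t}|g_u|\Theta_l(u)\le\frac d{mN}\sum_u|g_u|\Big(\beta+\prod_l\rho_{l,u_l}^{1/d}\Big).$$

The inequality holds because $\rho_{l,u_l}\Theta_l(u)\le\min_{l'}x_{l'}(u)$.

Since $N^{-1}\sum_u\prod_l\rho_{l,u_l}=\mu^d$ and $|g_u|\le1$, Hölder's inequality gives

$$\frac1N\sum_u|g_u|\prod_l\rho_{l,u_l}^{1/d}\le\mu^{1-1/d}\mu .$$

Now $d\ge2r\ge r+1$ and $\beta/b=b^{-1/(r+1)}$. Consequently

$$E_D(T^*-\bar g)^2\lesssim\frac{\beta\mu+\mu^{2-1/d}}m+\frac\mu{m^2}\lesssim\varepsilon_r(b)^2\max(b,\mu)^2. \tag{16}$$

Next put $\delta_u=\max_l|\hat\rho_{l,u_l}-\rho_{l,u_l}|/x_l(u)$. If $\delta_u\le1/2$, each ratio $\hat\Theta_l/\Theta_l$ lies between $(1-\delta_u)/(1+\delta_u)$ and its reciprocal. Hence

$$\sum_l|\hat\Theta_l(u)-\Theta_l(u)|\le4\delta_u .$$

The same bound is trivial if $\delta_u>1/2$. Thus $|T_{r,b}-T^*|\lesssim N^{-1}\sum_u|g_u|\delta_u$.

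For either value of $\alpha_{lt}$ we have $r-1\le c-\alpha_{lt}\le(d-1)-(r-1)$. The induction hypothesis, applied conditionally on $\alpha_{lt}$, gives

$$\{E_D(\hat\rho_{lt}-\rho_{lt})^2\}^{1/2}\lesssim\varepsilon_{r-1}(\beta)\max(\beta,\rho_{lt}).$$

Therefore $(E_D\delta_u^2)^{1/2}\lesssim\varepsilon_{r-1}(\beta)\le\varepsilon_r(b)$. By Minkowski's inequality, $T_{r,b}-T^*$ has root mean square $O\{\mu\varepsilon_r(b)\}$. Together with (16), this completes the induction. □

**Proof of Theorem 4.** Put $d=2r$. MISE is at most the maximal pointwise risk. It therefore suffices to prove the upper bounds pointwise and the lower bounds for MISE.

*Upper bounds.* By (14) and (15), applied conditionally on the responses, the Horvitz–Thompson estimator of each $\theta_{jk}$ has mean squared error $O(1/m+1/N)=O(1/m)$. By (K2) and Minkowski's inequality, the series truncated to $j<J$ has pointwise root mean squared error $O(2^{J/2}m^{-1/2}+2^{-Js})$. Taking $2^J\asymp m^{1/(2s+1)}$ proves the upper bound in (11).

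For (12), put $g_u=\psi_{jk}(Y_u)/(A2^{j/2})$ and $b=2^{-j}$, and let $\hat\theta_{jk}=A2^{j/2}T_{r,b}$. By (K2) and (M5), $E\mu\le Fb$ and $\operatorname{Var}\mu\le Fb/N$. Hence $E\max(b,\mu)^2\lesssim b^2$ whenever $2^j\le N$. The census coefficient has variance at most $F/N\le F/m^2$, so Lemma 2 gives

$$\{E(\hat\theta_{jk}-\theta_{jk})^2\}^{1/2}\lesssim2^{-j/2}\varepsilon_r(2^{-j}).$$

For $\hat f=1+\sum_{j<J}\sum_k\hat\theta_{jk}\psi_{jk}$ with $2^J\le N$, it follows that

$$\sup_xE\{\hat f(x)-f(x)\}^2\lesssim\frac{2^{J/(r+1)}}m+\frac{2^J}{m^2}+2^{-2Js}.$$

Take $2^J$ to be the largest power of two not exceeding

$$\min\big(m^{1/\{2s+1/(r+1)\}},\ m^{2/(2s+1)}\big).$$

This quantity is at most $N$, and the upper bound in (12) follows.

*Populations for the lower bounds.* Let $Q$ be a power of two, and put $2^j=BQ$. Divide the circle into $Q$ equal cells $I_k$. By (K3), $\varphi_k=\psi_{j,kB}$ is supported in $I_k$. With $\gamma=1/(A\sqrt B)$, the function

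$$Q\,1_{I_k}+x\gamma\sqrt Q\,\varphi_k \tag{17}$$

is a density for every $x\in[-1,1]$.

Attach equally many units to each cell. Give a unit $u$ attached to cell $k$ the density (17) with $x=x_u$, and give unattached units the uniform density. Then

$$f=1+\sum_k\theta_k\varphi_k,\qquad\theta_k=\frac{\gamma\sqrt Q}N\sum_{u\text{ attached to }k}x_u .$$

Condition (M5) holds provided that

$$|\theta_k|\le M(BQ)^{-s-1/2}\quad\text{for all }k. \tag{18}$$

*Lower bound in (11).* Take the largest power of two $Q\le m$ for which $\gamma m^{-1/2}\le M(BQ)^{-s-1/2}$. Then $Q\asymp m^{1/(2s+1)}$. Put $n_0=\lfloor(m/Q)^{1/2}\rfloor$.

Choose a direction $l$ uniformly at random. In that direction, choose $Q$ disjoint sets of $n_0^2$ slices uniformly at random, and attach the $k$th set to cell $k$. Independently in each set, give the slices signs drawn uniformly from the sign vectors with sum $\pm n_0$. Let $x_u$ be the sign of the slice containing $u$.

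Then $|\theta_k|=\gamma\sqrt Q\,n_0/m$, so (18) holds. The signs have mean zero. They are also uncorrelated, because within a set they are exchangeable and the square of their sum equals their number.

Consider a linear estimator with finite maximal risk, and fix $k$ and the marks. Its coefficient on $\varphi_k$ has the form $G_0+\sum_{u\in S}G_u(Y_u)$. Finite risk at the population $f_u\equiv1$ implies that each $G_u$ is square integrable. Put $\kappa_u=\int G_u\varphi_k$, and define $\Lambda_{lt}$ as in Section 4.1.

The conditional bias is an affine function of the signs. The sign of a slice $(l,t)$ attached to cell $k$ enters with coefficient $\gamma\sqrt Q(\Lambda_{lt}-1/m)$. Averaged over the signs, the squared bias is therefore at least

$$\gamma^2Q\sum_{t\text{ attached to }k}(\Lambda_{lt}-1/m)^2 .$$

Given $l$, each slice is attached to $k$ with probability $n_0^2/m\ge1/(4Q)$. Average over the attachments, the direction and the marks. By (9), the Bayes risk for $\theta_k$ is at least $\gamma^2/(36m)$. Summing over $k$ gives $R_{\rm lin}\gtrsim Q/m$, as required.

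*Lower bound in (12).* Now take $Q=Q_0^d$, where $Q_0\le m$ is a power of two, and put $n_0=\lfloor m/Q_0\rfloor$. Choose $Q$ disjoint subcubes of $U$ of side $n_0$, and attach one to each cell.

Within a subcube, set $x_u=d^{-1}\sum_lz_{l,u_l}$. The vector $z\in[-1,1]^{dn_0}$ is drawn independently for each subcube. Its entries are first taken independent with density $\cos^2(\pi z/2)$, and are then conditioned on $|\bar z|\le3(dn_0)^{-1/2}$. By Chebyshev's inequality, this event has probability at least $8/9$. We have

$$\theta_k=\gamma\sqrt Q\,(n_0/m)^d\,\bar z,\qquad(n_0/m)^d\asymp1/Q .$$

Thus (18) holds when $n_0\ge C_2Q^{2s}$, for a suitable constant $C_2$. Choose the largest $Q_0$ for which this is true. Then $Q\asymp m^{1/(2s+1/d)}$ and $n_0\asymp Q^{2s}$.

Fix the marks, one subcube, and the vectors $z$ of all other subcubes. Put $e_{lt}=2\alpha_{lt}-1$ for the slices meeting this subcube, and let $\delta=(dn_0)^{-1/2}/6$. Replacing $z$ by $z+\delta e$ leaves $x_u$ unchanged for every sampled unit. It therefore preserves the law of the data, while changing $\theta_k$ by

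$$\Delta=\gamma\sqrt Q\,(n_0/m)^d\,\delta\bar e .$$

The square root of the density $\cos^2(\pi z/2)$ has a derivative of squared $L^2$ norm $\pi^2/4$. The squared Hellinger distance between the product prior and its shift is thus at most $dn_0\delta^2\pi^2/4$, and their total variation distance is at most $\pi/12$. For the conditioned prior, with density $p$, the distance is at most $\pi/12+2/9<1/2$.

The risks of any estimator of $\theta_k$ at $z$ and at $z+\delta e$ sum to at least $\Delta^2/2$. Its Bayes risk is consequently at least

$$\frac{\Delta^2}4\int\min\{p(z),p(z+\delta e)\}\,dz\ge\frac{\Delta^2}8 .$$

Since $E_D\bar e^2\ge1/9$, averaging over the marks gives a lower bound of order $1/(Qn_0)$. Summing over cells yields $R\gtrsim1/n_0\asymp m^{-2s/(2s+1/d)}$.

*Consequences.* When $r=1$, the first term of the upper bound in (12) dominates and equals the lower bound, which proves (i). When $s\ge1/2$, that term dominates for every $r$. Given $\lambda>2s/(2s+1)$, choose $r$ so large that

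$$\frac{2s\lambda}{2s+1/(r+1)}>\frac{2s}{2s+1}.$$

Then $R_{\rm lin}/R^\lambda\to\infty$ as $m\to\infty$, which proves (ii). □
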